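# The Cox Maximum Likelihood Estimator for Current Status Data with Jumping, Diffusing or Rough Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive the pointwise limit distribution of the maximum likelihood estimator of the baseline cumulative hazard in the Cox model, for current status data with a bounded covariate process that fluctuates throughout the study. Monitoring is assumed to start after a positive time and to end with a terminal examination. The model must also satisfy identifiability and regularity conditions, which we verify for covariates driven by a finite Markov chain, a Brownian motion or a fractional Brownian motion, with smooth hazards. If the covariate jumps or diffuses, then the rate is $n^{1/3}$ and the limit is Chernoff's distribution, but the information contains an additional quadratic variation term. If the covariate has Hurst index $H<1/2$, then the rate is $n^{1/(2+2H)}$, which is optimal, and the limit is given by an obstacle problem for the fractional Laplacian.

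## 1 Introduction

A current status observation on a survival time $T$ consists of a monitoring time $C$ and the indicator $\Delta=1\{T\le C\}$. We suppose that a covariate process $L=(L_s:0\le s\le1)$ in $\mathbb R^p$ is recorded until time $C$, that $T$ and $C$ are conditionally independent given $L$, and that

$$\bar F(c\mid L):=\mathrm P(T>c\mid L)=\exp\Big(-\int_{[0,c]}e^{\theta^TL_s}\,d\Lambda(s)\Big).$$

Our subject is the maximum likelihood estimator $\hat\Lambda(t)$ at a fixed $t\in(0,1)$, based on $n$ independent observations.

Without covariates the estimator has rate $n^{1/3}$ and a Chernoff limit (Groeneboom and Wellner, 1992). For a constant covariate, Huang (1996) and Murphy and van der Vaart (1997) obtained the global rate of $\hat\Lambda$ and the limit law of $\hat\theta$. Van der Vaart and van der Laan (2006) constructed doubly robust isotonic estimators of the marginal survival function, allowing the covariates to depend on time. They expected maximum likelihood to be more efficient under the Cox model, but could not make the comparison, because its pointwise behavior was unknown.

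Their estimating equation approach has been developed further by Westling and Carone (2020) and Wolock et al. (2024). Pointwise likelihood theory for constant covariates was given by Banerjee, Biswas and Ghosh (2006); see also Banerjee (2007). For time-dependent covariates of bounded variation, Zeng, Mao and Lin (2016) proved efficiency of $\hat\theta$ and an $L_2$-rate $n^{1/3}$ for $\hat\Lambda$. We know of no pointwise limit theorem for time-dependent covariates.

The answer turns out to differ from the one for constant covariates. Put $Z_s=e^{\theta^TL_s}$. A perturbation $h$ of $\Lambda$ enters the likelihood, formally, through

$$\int_0^CZ\,dh=Z_Ch(C)-\int_0^Ch\,dZ .$$

If $h$ is concentrated near $t$ and $Z$ is constant, then only subjects monitored near $t$ are informative. If $Z$ fluctuates, then every subject monitored after $t$ is informative. Under the conditions of Section 2 we prove the following.

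- For covariates that jump or diffuse, the two sources of information have the same order. The limit is Chernoff's, with a scale that involves the quadratic variation of $Z$.
- For covariates with increments of order $|u-v|^H$, where $H<1/2$, the second source dominates. The estimator attains the faster, optimal rate $n^{1/(2+2H)}$ without any smoothing parameter. The concave majorant is replaced by the solution of a nonlocal obstacle problem.

Both statements also hold at times $t$ before anybody is monitored. Our conditions require a terminal examination and a covariate that is informative from time zero. They exclude constant and differentiable covariates.

The likelihood does not separate over the values of $\Lambda$, so that the usual switching argument is unavailable. Groeneboom (1996) met this difficulty for interval censoring and showed that the off-diagonal terms are negligible. For $H<1/2$ they are not negligible. We instead read the likelihood equations as an obstacle problem for a Riesz potential of $\hat\Lambda-\Lambda$. The maximum principle then gives an analogue of the lemma of Marshall (1970), and also localizes the problem. The potential theory is classical (Landkof, 1972), and the deterministic fractional obstacle problem is studied by Silvestre (2007). Fractional Brownian motion also occurs in isotonic regression with dependent errors (Anevski and Hössjer, 2006), but there it enters through an ordinary convex minorant.

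Section 2 contains the main theorem, its proof, and the comparison with the doubly robust estimator. Section 3 verifies the conditions in examples. Sections 4 and 5 supply the results on potentials and empirical processes.

We write $P$ for the true law, $\mathbb P_n$ for the empirical measure and $\|\cdot\|_q$ for the $L_q(P)$-norm. Estimators are held fixed under $P$. The sign $\lesssim$ denotes inequality up to a constant. Measures are identified with their distribution functions, and $K\mu(u)=\int K(u,s)\,d\mu(s)$ for a kernel $K$. Throughout, $0<H\le1/2$ and

$$\alpha=1+2H,\qquad b=n^{-1/(2+2H)},\qquad\text{so that}\quad b^\alpha=\frac{b^H}{\sqrt n}=\frac1{nb}\ge n^{-2/3}.$$

We fix $\gamma\in(H,2H)$ and set $\Omega_\rho(z)=\rho^{\alpha-\gamma}(\rho+|z|)^\gamma$ for $\rho>0$.

## 2 Maximum Likelihood

### 2.1 Estimator and Conditions

Define

$$\xi_u^\theta=e^{\theta^TL_u}1\{u\le C\},\qquad A_{\theta,\Lambda}=\int\xi^\theta\,d\Lambda,\qquad \dot A_{\theta,\Lambda}=\int L\xi^\theta\,d\Lambda .$$

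We drop the indices at the true parameter $(\theta_0,\Lambda_0)$ and use a hat at the estimator. Let $Z=e^{\theta_0^TL}$ and $w=1/(e^A-1)$. For an interval $I\subset[0,1]$ let $\omega(I)$ be the sum of the oscillations of $u\mapsto L_u$ and $u\mapsto1\{u\le C\}$ on $I$.

The estimator $(\hat\theta,\hat\Lambda)$ maximizes

$$\mathbb P_n\big[\Delta\log(1-e^{-A_{\theta,\Lambda}})-(1-\Delta)A_{\theta,\Lambda}\big]$$

over $\theta$ in a compact set $\Theta$ and measures $\Lambda$ of mass at most $M$ on a finite, possibly random, grid $0=t_0<\dots<t_m=1$ with

$$\max_j\mathbb P_n\,\omega[t_{j-1},t_j]=o_P(n^{-2/3}).\tag{2.1}$$

The grid only ensures that the maximum exists, and may be arbitrarily fine. Under our conditions every grid of mesh at most $n^{-1/H}$ satisfies (2.1); see the proof of Lemma 5.1. Any finitely supported maximizer over all measures of mass at most $M$ is included, because its atoms can be added to the grid.

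The Fisher information is described by

$$R(u,s)=P[w\xi_u\xi_s],\qquad r(s)=P[w\dot A\xi_s].$$

We compare $R$ with the covariance of a fractional Brownian motion started at time $-1$,

$$G(u,s)=\tfrac12\big(|u+1|^{2H}+|s+1|^{2H}-|u-s|^{2H}\big).$$

Call a continuous kernel $K$ on $[0,1]^2$ *regular with coefficient $j$* if the following holds. The function $j$ is continuous on $[0,1]$ and Lipschitz near $t$. For some $\nu\in(0,1]$, all $s\in(0,1)\setminus\{u\}$ and $i=0,1,2$, the kernel $Q(u,s)=K(u,s)-j(u)G(u,s)$ satisfies

$$|\partial_s^iQ|\lesssim m_i\quad(\text{all }u),\qquad |\partial_u\partial_s^iQ|\lesssim\frac{m_i}{|u-s|}\quad(u\text{ near }t),\tag{2.2}$$

where

$$m_0=1,\qquad m_1=1+|u-s|^{2H+\nu-1},\qquad m_2=|u-s|^{2H+\nu-2}+\big(s(1-s)\big)^{\nu-1}.$$

If $H=1/2$, we require in addition that $\partial_sQ$ extend continuously to the square and that $\partial_s^2Q$ be continuous off the diagonal. For $H=1/2$ it suffices that $K$ be $C^3$ on each of the closed triangles $\{u\le s\}$ and $\{u\ge s\}$.

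We assume the following.

**(A1)** The point $\theta_0$ is interior to $\Theta$, and $\Lambda_0(1)<M$. The measure $\Lambda_0$ has a density $\lambda$ that is bounded away from zero and infinity on $[0,1]$ and continuous at $t$. The time $C$ lies in $[c_0,1]$ for some $c_0\in(0,1)$. Given $L$ it has a uniformly bounded density $g(c\mid L)$ on $[0,1)$, with the remaining mass at $1$.

**(A2)** The process $L$ is uniformly bounded, and one of the following holds.

- (a) $L$ is continuous and $\|L_u-L_v\|_q\le C_q|u-v|^H$ for every $q$. Moreover $g(c\mid L)\lesssim g(c'\mid L)$ for $c,c'$ near $t$.
- (b) $H=1/2$ and $L$ is the left-continuous version of a semimartingale that is the sum of a continuous Itô process with bounded coefficients and a step process with bounded jump intensity.

**(A3)** If $A_{\theta,\Lambda}=A$ almost surely, then $(\theta,\Lambda)=(\theta_0,\Lambda_0)$. If $\int\xi\,d\mu+a^T\dot A=0$ almost surely, for a finite signed measure $\mu$ on $[0,1]$ and $a\in\mathbb R^p$, then $\mu=0$ and $a=0$.

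**(A4)** The kernel $R$ is regular with a coefficient $J$ that is positive on $[0,1]$. The kernel $R_L(u,s)=P[L_u^TL_s\,\xi_u\xi_s]$ is regular, and $|r''(s)|\lesssim(s(1-s))^{\nu-1}$.

Conditions (A1) and (A2), with Kolmogorov's criterion, give

$$P\,\omega(I)^2\lesssim|I|^{2H}.\tag{2.3}$$

Expanding the square and using the conditions on $\partial_sQ$ gives, as $u,v\to s$,

$$\frac{P[w(\xi_u-\xi_v)^2]}{|u-v|^{2H}}\to J(s).\tag{2.4}$$

### 2.2 Limit Distribution

Let $\mathcal D$ be the operator with Fourier multiplier $|\zeta|^{\alpha}/(\Gamma(\alpha)\sin\pi H)$. It is the multiple of the fractional Laplacian for which $\mathcal D(-\frac12|\cdot|^{2H})=\delta_0$, and it acts on functions of at most linear growth in the sense of distributions. For $H=1/2$ it is $-d^2/dx^2$.

Given a continuous function $Y$ on $\mathbb R$ and a number $\lambda>0$, the *obstacle problem* asks for a continuous function $V$ with $|V(x)|\lesssim(1+|x|)^{\gamma'}$ for some $\gamma'<2H$, such that

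$$V\ge Y,\qquad \mathcal DV+\lambda\ge0,\qquad \mathcal DV+\lambda=0\ \text{ on }\{V>Y\}.\tag{2.5}$$

Put $\mathcal IV(x,y)=V(y)-V(x)$ if $H=1/2$, and otherwise

$$\mathcal IV(x,y)=\frac1{2\pi H\tan\pi H}\int V(z)\big(|z-y|^{-2H}-|z-x|^{-2H}\big)\,dz .$$

Let $V$ solve (2.5) with $\lambda=1$ and $Y=B_H$, a standard two-sided fractional Brownian motion, and define

$$\mathbb Z_H=-\frac{d}{dy}\,\mathcal IV(0,y)\Big|_{y=0}.$$

The solution is unique by Lemma 4.4. The almost sure existence of the solution and of the derivative is established in the proof below, whose hypotheses can be met for every $H$ by Theorem 3.1.

For $H=1/2$ the function $V(x)-x^2/2$ is the least concave majorant of $B_{1/2}(x)-x^2/2$. Hence $\mathbb Z_{1/2}$ is distributed as $\operatorname{argmax}_x\{B_{1/2}(x)-x^2/2\}$, a multiple of Chernoff's variable.

**Theorem 2.1** *Assume (A1)–(A4) and (2.1). Then $\hat\theta-\theta_0=O_P(n^{-1/2})$ and*

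$$n^{1/(2+2H)}\big(\hat\Lambda(t)-\Lambda_0(t)\big)\rightsquigarrow\Big(\frac{\lambda(t)^{2H}}{J(t)}\Big)^{1/(2+2H)}\,\mathbb Z_H .$$

*The variable $\mathbb Z_H$ is symmetric and nondegenerate.*

If $H=1/2$ and $g(\cdot\mid L)$ is almost surely continuous at $t$, then (2.4) gives $J(t)=J_0(t)+J_1(t)$, where

$$J_0(t)=\mathrm E\Big[g(t\mid L)Z_t^2\,\frac{\bar F(t\mid L)}{F(t\mid L)}\Big],\qquad J_1(t)=\lim_{\delta\downarrow0}\frac1\delta P\big[w\,1\{C\ge t+\delta\}(Z_{t+\delta}-Z_t)^2\big].$$

The first term is the information familiar from constant covariates. The second is a weighted rate of quadratic variation.

The rate in the theorem cannot be improved, even if $\theta_0$ is known.

**Proposition 2.2** *Assume (A1) and (A2). There are $c>0$ and, for large $n$, a cumulative hazard $\Lambda_1$ with $|\Lambda_1'-\lambda|\le\lambda/2$, such that every estimator $T_n$ satisfies*

$$\max_{i=0,1}\mathrm P_{\theta_0,\Lambda_i}\big(|T_n-\Lambda_i(t)|\ge cb\big)\ge\tfrac14 .$$

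**Proof.** Take $\Lambda_1=\Lambda_0+h$ with $h=2cb\,\varphi((\cdot-t)/b)$, where $\varphi$ is smooth, supported in $[-1,1]$, and $\varphi(0)=1$. By (2.3),

$$\Big\|\int\xi\,dh\Big\|_2=\Big\|\int(\xi_s-\xi_t)\,dh(s)\Big\|_2\lesssim cb^{1+H}=cn^{-1/2}.$$

The Kullback–Leibler divergence between the two laws of the sample is therefore at most $1/2$ for small $c$. Their total variation distance is then at most $1/2$, while $\Lambda_1(t)-\Lambda_0(t)=2cb$. ∎

### 2.3 Proof of Theorem 2.1

Let $\mu=\hat\Lambda-\Lambda_0$, with distribution function $h$, and set

$$\vartheta=\hat\theta-\theta_0,\qquad U=\hat A-A,\qquad V=G\mu,\qquad N=\|V\|+|\vartheta|,\qquad \epsilon=b^{\alpha/2}\log^2n .$$

Here $\|\cdot\|$ is the supremum norm. Note that $\epsilon^2=o(n^{-1/2})$. Whenever we apply Lemma 5.1 to the estimator, we apply it to the deterministic set of parameters that satisfy the bounds already obtained, with a large constant.

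*Step 1: the global rate.* Let $p_{\theta,\Lambda}$ be the conditional likelihood of $\Delta$. Its true value $p_0$ is bounded away from zero, because $C\ge c_0$. Moving the mass of $\Lambda_0$ leftwards to the grid changes the average log likelihood by $o_P(n^{-2/3})$, by (2.1). By concavity of the logarithm,

$$\mathbb P_n\log\frac{\hat p+p_0}{2p_0}\ge-o_P(n^{-2/3}).$$

The function $\log((p_{\theta,\Lambda}+p_0)/2p_0)$ is Lipschitz in $A_{\theta,\Lambda}$. By the Hellinger bound on the Kullback–Leibler divergence, its mean is at most a negative multiple of $\|A_{\theta,\Lambda}-A\|_2^2$. Lemma 5.1 with $k=\lceil1/b\rceil$ bounds the expected supremum of $|\mathbb P_n-P|$ over $\|A_{\theta,\Lambda}-A\|_2\le\sigma$ by a multiple of $\epsilon\sigma$, for $\sigma\ge\epsilon$. Peeling (van der Vaart and Wellner, 1996, Theorem 3.4.1) gives

$$\|U\|_2=O_P(\epsilon).$$

By (2.3), the map $(\theta,\Lambda)\mapsto A_{\theta,\Lambda}\in L_2(P)$ is continuous for the weak topology, in which the set of all parameters is compact. Hence (A3) gives consistency, and $N=o_P(1)$. From now on we work on the event, of probability tending to one, that $\hat\theta$ is interior, $\hat\Lambda(1)<M$ and $\hat\Lambda(c_0)\ge\Lambda_0(c_0)/2$. On this event $\hat A$ is bounded away from zero.

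*Step 2: the information operator.* Write $R\mu=JV+Q\mu$. For an arbitrary finite signed measure $\mu$ and vector $\vartheta$ define

$$\mathcal S(G\mu,\vartheta)=\Big(G\mu+\frac{Q\mu+r^T\vartheta}J,\ \int r\,d\mu+P[w\dot A\dot A^T]\vartheta\Big).$$

By Lemmas 4.2 and 4.3, this extends to an operator on $C[0,1]\times\mathbb R^p$ that is the identity plus a compact operator. Suppose that a measure $\pi$ and a vector $a$ annihilate its range. Taking $d\mu=d\pi/J$ and $\vartheta=a$ gives $P[w(\int\xi\,d\mu+a^T\dot A)^2]=0$, so that $\pi=0$ and $a=0$ by (A3). By the Fredholm alternative, $\mathcal S$ has a bounded inverse.

Return to the estimator, and let $U_1=\int\xi\,d\mu+\vartheta^T\dot A$. Then

$$\mathcal S(V,\vartheta)=\big(P[wU_1\xi]/J,\ P[wU_1\dot A]\big),$$

whence $N\lesssim\|U_1\|_2$. Lemma 4.3 gives $P|\int L\xi\,d\mu|^2=\int R_L\mu\,d\mu\lesssim N$. Taylor expansion in $\theta$ therefore yields

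$$\|U-U_1\|_2\lesssim N^{3/2},\qquad \|\dot A_{\hat\theta,\hat\Lambda}-\dot A\|_2\lesssim N^{1/2}.\tag{2.6}$$

As $N=o_P(1)$, it follows that $N=O_P(\epsilon)$.

*Step 3: the likelihood equations.* Let $\psi=\Delta/(1-e^{-A})-1$, and define $\hat\psi$ likewise from $\hat A$. Given $(C,L)$, the variable $\psi$ has mean zero and variance $w$, and $\hat\psi$ has mean $-wU+\varrho$, where $|\varrho|\lesssim U^2$. Put

$$\Phi(u)=\mathbb P_n\hat\psi\hat\xi_u,\qquad W(u)=\mathbb P_n\psi\xi_u .$$

Optimality implies that $\Phi\le0$ on the grid, with equality at the atoms of $\hat\Lambda$. By (2.1), the positive part satisfies $\|\Phi^+\|=o_P(b^\alpha)$. We have

$$\Phi=W-R\mu-r^T\vartheta+e_1+e_2+e_3,$$

where

$$e_1(u)=(\mathbb P_n-P)(\hat\psi\hat\xi_u-\psi\xi_u),\qquad e_2(u)=P\varrho\hat\xi_u,$$

$$e_3(u)=-P[w(U-U_1)\xi_u]-P[wU(\hat\xi_u-\xi_u)].$$

With $e=e_1+e_2+e_3-\Phi^+$ and $Y=(W-Q\mu-r^T\vartheta+e)/J$, this says that

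$$V\ge Y\ \text{ on }[0,1],\qquad V=Y\ \text{ at the atoms of }\hat\Lambda.\tag{2.7}$$

By Lemma 5.1 and Step 1, $\|e_1\|+\|e_2\|=O_P(\epsilon^2)$. By (2.6), $\|e_3\|=o_P(1)N$.

By (2.3), the functions $\psi(\xi_u-\xi_t)$ with $|u-t|\le d$ have an envelope of norm $O(d^H)$ and are covered by $O(1+d\varepsilon^{-1/H})$ brackets of size $\varepsilon$. The bracketing inequality (van der Vaart, 1998, Corollary 19.35) gives

$$\mathrm E\sup_{|u-t|\le d}|W(u)-W(t)|\lesssim d^H/\sqrt n.\tag{2.8}$$

In particular $\|W\|=O_P(n^{-1/2})$.

The equation for $\theta$ is $\mathbb P_n\hat\psi\dot A_{\hat\theta,\hat\Lambda}=0$. The function $\hat\psi\dot A_{\hat\theta,\hat\Lambda}-\psi\dot A$ has norm $O_P(\sqrt\epsilon)$. Its image under $\mathbb P_n-P$ is therefore $o_P(n^{-1/2})$, by Lemma 5.1 with $k$ a small power of $n$. With (2.6) we obtain

$$P[wU_1\dot A]=O_P\big(n^{-1/2}+N^{3/2}+\epsilon\sqrt N\big)=O_P(n^{-1/2})+o_P(1)N,$$

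where we used $\epsilon\sqrt N\le\epsilon^2\log n+N/\log n$. The first component of $\mathcal S(V,\vartheta)$ equals $V-Y+(W+e)/J$. Consequently

$$N\lesssim\|V-Y\|+O_P(n^{-1/2})+o_P(1)N.\tag{2.9}$$

*Step 4: an inequality of Marshall type.* Fix $\varepsilon>0$. The functions $-(Q\mu+r^T\vartheta)/(JN)$ lie in a fixed compact subset of $C[0,1]$. By Lemma 4.2, each is within $\varepsilon$ of some $G\pi$, where $\pi$ has a density on $[0,1]$ bounded by a constant that depends on $\varepsilon$ only. Thus

$$\|Y-NG\pi\|\le\tau:=\varepsilon N+\|(W+e)/J\| .$$

With probability tending to one, $\Lambda_0+N\pi$ is a nonnegative measure. The function $V-NG\pi-\tau$ is nonpositive at $-1$ and at the atoms of $\hat\Lambda$. Away from these points its image under $\mathcal D$ is $-\Lambda_0-N\pi\le0$. By Lemma 4.1 it is nonpositive everywhere, and hence $0\le V-Y\le2\tau$. For small $\varepsilon$, (2.9) now gives

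$$N=O_P(n^{-1/2}).$$

This proves the assertion on $\hat\theta$.

By Lemma 4.2, the average of $h$ over an interval of length $\rho\le1$ is $O(N\rho^{-2H})$. Since $h(x)+x\sup\lambda$ is nondecreasing, $\|h\|\lesssim N\rho^{-2H}+\rho$. The choice $\rho=N^{1/\alpha}$ gives

$$\|h\|=O_P\big(b^{(1+H)/(1+2H)}\big)=O_P(b^{3/4}).\tag{2.10}$$

*Step 5: the remainder near $t$.* We show that

$$\sup_u|e(u)-e(t)|/\Omega_b(u-t)=o_P(1).\tag{2.11}$$

This is clear for $\Phi^+$. It holds for $e_3$ because the Cauchy–Schwarz inequality gives $|e_3(u)-e_3(t)|=o_P(n^{-1/2})|u-t|^H$, and $n^{-1/2}d^H\le\Omega_b(d)$. For $e_1$ and $e_2$ the bound $O_P(\epsilon^2)$ suffices outside $I=[t-b^{7/8},t+b^{7/8}]$. It remains to show that their oscillations on $I$ are $o_P(b^\alpha)$.

By (A2) there is an event $E_0$ for a single subject, of probability at most $n^{-3}$ for large $n$, outside which two bounds hold. The continuous part of $L$ oscillates by at most $b^{H/4}$ on every interval of length $b^{1/2}$, and $L$ has at most $b^{-1/4}$ jumps. Let $E_1$ be the event that $I$ contains $C$ or a jump of $L$, so that $P(E_1)\lesssim b^{7/8}$. Then

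$$P[U^2\omega(I)]\lesssim b^{H/4}\|U\|_2^2+n^{-3}+P[U^21_{E_1}].$$

In case (a), let $U_c$ be the value of $U$ when $C=c$. By (2.10), $|U_c-U_{c'}|=O_P(b^{3/4})$ uniformly for $|c-c'|\le b^{3/4}$. Averaging over such $c'$ and using the comparability of $g$ gives

$$P[U^21_{E_1}]=\int_I\mathrm E\big[g(c\mid L)U_c^2\big]\,dc=O_P\big(b^{1/8}\epsilon^2+b^{19/8}\big).$$

In case (b), integration by parts and the Burkholder–Davis–Gundy inequality give $\|U\|_8\lesssim\|h\|+|\vartheta|$. Hence

$$P[U^21_{E_1}]\le\|U\|_8^2\,P(E_1)^{3/4}=O_P(b^{69/32}).$$

In both cases $P[U^2\omega(I)]=O_P(b^{\alpha+\delta})$ with $\delta=H/5$. This settles $e_2$.

For $e_1$ we also need a uniform bound on $U$. Divide $[0,1]$ into cells $I_j$ of length about $b^{1/2}$. Each has $|\mu|(I_j)=O_P(b^{1/2})$, so that outside $E_0$

$$|U|\lesssim|\vartheta|+b^{-1/2}\|h\|+\sum_j\omega(I_j)|\mu|(I_j)=O_P(b^{H/4}).$$

Now $e_1(u)-e_1(t)=(\mathbb P_n-P)f$, where $|f|\lesssim(|U|+|\vartheta|)\,\omega(I)$ for $u\in I$. Apply Lemma 5.1 with $\sigma^2$ of order $b^{\alpha+\delta}$, $\beta$ of order $b^\delta$, and $k=\lceil b^{-1-\delta/2}\rceil$. All three terms of its bound are $o(b^\alpha)$. This proves (2.11).

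*Step 6: localization.* Let $K\ge1$, and let $\rho$ be the smallest number not less than $Kb$ such that

$$|V(x)-V(t)|\le\Omega_\rho(x-t)\qquad\text{for all }x\in\mathbb R .$$

Summing (2.8) over dyadic values of $d/b$, and using $\gamma>H$, gives $|W(u)-W(t)|\le O_P(1)\Omega_b(u-t)$. Combine this with (2.11), Lemma 4.3, and the Lipschitz property of $r$ and $J$ near $t$. For $d=|u-t|$ small we obtain

$$|Y(u)-Y(t)|\le O_P(1)\,\Omega_b(d)+\varepsilon(d)\,\Omega_\rho(d).$$

Here $\varepsilon(d)\to0$ as $d\to0$, and neither $\varepsilon(\cdot)$ nor the $O_P(1)$ term depends on $K$.

The function $\Psi(x)=2\rho^\alpha(1+(x-t)^2/\rho^2)^{\gamma/2}$ lies between $\Omega_\rho(x-t)$ and $2\Omega_\rho(x-t)$. By scaling, $|\mathcal D\Psi|$ is bounded by a constant $C_0$ that is free of $\rho$. Let $\eta=\min(1/5,\inf\lambda/C_0)$.

Choose first $d_0$ small and then $K$ large, noting that $\Omega_b\le K^{\gamma-\alpha}\Omega_\rho$ and $n^{-1/2}=o(\Omega_b(d_0))$. For large $n$, with probability as close to one as we wish,

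$$|Y(x)-Y(t)|\le\eta\,\Omega_\rho(x-t)\quad(|x-t|\le d_0),\qquad |V(x)-Y(t)|\le\eta\,\Omega_\rho(x-t)\quad(|x-t|\ge d_0).$$

Let $\mathcal O$ be the interval $(t-d_0,t+d_0)$ with the atoms of $\hat\Lambda$ removed. By (2.7), the function $V-Y(t)-\eta\Psi$ is nonpositive outside $\mathcal O$. On $\mathcal O$ its image under $\mathcal D$ is $-\lambda-\eta\mathcal D\Psi\le0$. Lemma 4.1, together with $V\ge Y$, gives

$$-\eta\,\Omega_\rho(x-t)\le V(x)-Y(t)\le2\eta\,\Omega_\rho(x-t),\qquad x\in\mathbb R.\tag{2.12}$$

Hence $|V(x)-V(t)|\le\frac35\Omega_\rho(x-t)$. By minimality, $\rho=Kb$.

*Step 7: the limit.* Define

$$V_n(x)=\frac{V(t+bx)-Y(t)}{b^\alpha},\qquad Y_n(x)=\frac{Y(t+bx)-Y(t)}{b^\alpha},\qquad h_n(x)=\frac{h(t+bx)}b .$$

By (2.12), $\sup_x|V_n(x)|/(1+|x|)^\gamma=O_P(1)$. By (2.11) and Lemma 4.3, uniformly on compacta,

$$J(t)Y_n(x)=\sqrt n\,\mathbb P_n\big[b^{-H}\psi(\xi_{t+bx}-\xi_t)\big]+o_P(1).$$

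The summands are $O(b^{-H})=o(\sqrt n)$, their brackets are controlled by (2.3), and their covariances converge by (2.4). The bracketing central limit theorem for changing classes (van der Vaart, 1998, Theorem 19.28) gives $Y_n\rightsquigarrow J(t)^{-1/2}B_H$ on compacta.

On intervals that increase to $\mathbb R$ we have $V_n\ge Y_n$ and $\mathcal DV_n=dh_n$. Moreover $\mathcal DV_n+\lambda(t+b\,\cdot)$ is a nonnegative measure carried by $\{V_n=Y_n\}$. Pass to subsequences and almost sure representations. Lemma 4.4 shows that $V_n$ converges locally uniformly to the solution $V_\infty$ of (2.5) with obstacle $J(t)^{-1/2}B_H$ and constant $\lambda(t)$. In particular this solution exists. By Lemma 4.2, the bound $h(1)=O(N)=o_P(b)$ and dominated convergence,

$$\int_0^yh_n(x)\,dx=-\mathcal IV_n(0,y)+y\,h(1)/b\ \to\ -\mathcal IV_\infty(0,y).$$

After addition of $y^2\sup\lambda/2$ these functions are convex. Hence $h_n$ converges to the right derivative $h_\infty$ of the limit at every continuity point of $h_\infty$, and $\mathcal DV_\infty=dh_\infty$.

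The process $B_H$ has stationary increments, the solution of (2.5) is unique, and $\mathcal I$ annihilates constants. Therefore $h_\infty$ is stationary. It has at most countably many jumps, so it is almost surely continuous at $0$. We conclude that $h_n(0)\rightsquigarrow h_\infty(0)$.

Let $c=(J(t)\lambda(t)^2)^{-1/(2+2H)}$. The function $V_\infty(c\,\cdot)/(\lambda(t)c^\alpha)$ solves (2.5) with a standard fractional Brownian motion and constant $1$. Thus $h_\infty(0)$ is distributed as $\lambda(t)c\,\mathbb Z_H$, as claimed.

Symmetry follows from the reflection $x\mapsto-x$. If $\mathbb Z_H$ were degenerate, then $h_\infty$ would be constant and $\mathcal DV_\infty=0$. By (2.5), $V_\infty$ would coincide with the obstacle. This is impossible, because $V_\infty$ is locally Hölder of order $2H$ by Lemma 4.4, and $B_H$ is not. ∎

### 2.4 The Marginal Survival Function

Let $S(t)=\mathrm P(T>t)$. Suppose that $L$ is recorded on $[0,t]$ for every subject, as is the case if $t\le c_0$ or if the covariate is available from an external source. The plug-in estimator is

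$$\hat S(t)=\mathbb P_n\exp\Big(-\int_{[0,t]}e^{\hat\theta^TL_s}\,d\hat\Lambda(s)\Big).$$

Put $\kappa(s)=\mathrm E[Z_s\bar F(t\mid L)]$.

**Corollary 2.3** *In addition to the conditions of Theorem 2.1, assume that the kernel $K(u,s)=\mathrm EZ_uZ_s$ is regular and that $\kappa''$ exists and is integrable on $(0,t)$. Then*

$$n^{1/(2+2H)}\big(\hat S(t)-S(t)\big)\rightsquigarrow\kappa(t)\Big(\frac{\lambda(t)^{2H}}{J(t)}\Big)^{1/(2+2H)}\mathbb Z_H .$$

**Proof.** Lemma 5.1, used on the time interval $[0,t]$ with $C=t$ and $k=1$, allows us to replace $\mathbb P_n$ by $P$ at a cost $o_P(b)$. By Taylor expansion,

$$\hat S(t)-S(t)=-\int_{[0,t]}\kappa\,d\mu+O\Big(P\Big(\int_{[0,t]}Z\,d\mu\Big)^2\Big)+o_P(b).$$

Lemma 4.2 gives $|\int_x^yh|\lesssim N|y-x|^{1-2H}$. Two integrations by parts show that $\int_{[0,t]}\kappa\,d\mu=\kappa(t)h(t)+O(N)$.

For the quadratic term let $\mu'=\mu1_{[0,t]}-h(t)\delta_t$, so that $K\mu'(u)=-\int_0^t\partial_sK(u,s)h(s)\,ds$. The range $|s-u|\le n^{-1/H}$ contributes $O(n^{-2})$. On the remaining range another integration by parts and (2.2) give $O(N\log n)$. The quadratic term is therefore $O(h(t)^2+N\log n+n^{-2})=o_P(b)$. The result follows from Theorem 2.1 and the symmetry of $\mathbb Z_H$. ∎

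We can now make the comparison mentioned in the introduction. Let $H=1/2$, and let $g(\cdot\mid L)$ be continuous and bounded away from zero at $t$. With both nuisance functions correctly specified, the limit law in Theorem 3.1 of van der Vaart and van der Laan (2006) is that of $(|S'(t)|\sigma_*^2)^{1/3}\mathbb Z_{1/2}$, where $\sigma_*^2=\mathrm E[(F\bar F/g)(t\mid L)]$. As $|S'(t)|=\kappa(t)\lambda(t)$, our limit has the same form, with $\kappa(t)^2/J(t)$ in place of $\sigma_*^2$. The Cauchy–Schwarz inequality gives $\kappa(t)^2\le\sigma_*^2J_0(t)$, and hence

$$\frac{\kappa(t)^2}{J(t)}\le\sigma_*^2\,\frac{J_0(t)}{J_0(t)+J_1(t)} .$$

In the present setting maximum likelihood is thus at least as efficient, and strictly more efficient whenever $J_1(t)>0$. For $H<1/2$ the advantage is in the rate.

## 3 Markov and Gaussian Covariates

Let $L_s=\phi(X_{s-})$, with $X_{0-}=X_0$, in one of two situations.

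- $X$ is a finite-state Markov chain whose transition intensities are all positive and smooth on $[0,1]$. Here $H=1/2$.
- $X$ is a centered Gaussian process with covariance $G$, for some $H\in(0,1/2]$, and $\phi:\mathbb R\to\mathbb R^p$ is bounded with bounded derivatives of all orders.

Assume that $a^T\phi$ is nonconstant for every $a\ne0$, and that $\theta_0\ne0$. Let $\lambda$ be smooth and positive on $[0,1]$. On $[0,1)$ let $C$ have conditional hazard $\zeta(s,L_s)$, where $\zeta$ is smooth on $[0,1]\times\mathbb R^p$, zero for $s\le c_0$ and positive for $s>c_0$. Subjects not monitored earlier are examined at time $1$.

**Theorem 3.1** *In both situations, if $\theta_0$ is interior to $\Theta$ and $\Lambda_0(1)<M$, then (A1)–(A4) and the conditions on $K$ and $\kappa$ in Corollary 2.3 hold at every $t\in(0,1)\setminus\{c_0\}$. In the Gaussian case with $H<1/2$ we have $J(t)=P[w\,1\{C\ge t\}\,z'(X_t)^2]$, where $z=e^{\theta_0^T\phi}$.*

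**Proof.** Conditions (A1) and (A2) are immediate.

*Identifiability.* Because $g>0$ on $(c_0,1)$, either identity in (A3) holds with $C$ replaced by every $c\in(c_0,1)$. Comparing the measures on this interval shows that $(\theta-\theta_0)^TL_s$, respectively $a^TL_s$, is nonrandom for almost every $s>c_0$. Thus $\theta=\theta_0$, respectively $a=0$.

The atom of $C$ at $1$ then leaves an identity $\int_{[0,1]}Z\,d\mu=0$. For the chain, it holds for a constant path and for almost every path with one jump. In the Gaussian case $X$ has full support in $C[0,1]$, by Lemma 4.2(i). The identity therefore holds for all continuous paths, and by bounded convergence for paths with one jump. In both cases $\mu[0,1]=0$ and $z_1\mu[0,x]+z_2\mu(x,1]=0$ for almost every $x$, with $z_1\ne z_2$. Hence $\mu=0$.

*Positivity.* Both $w$ and $\mathrm P(C=1\mid L)$ are bounded below. The quotient in (2.4) therefore dominates a multiple of $\mathrm E(Z_u-Z_v)^2/|u-v|^{2H}$, which has a positive limit. So $J>0$ once regularity is known.

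*Form of the kernels.* All kernels concerned are finite sums of kernels

$$K(u,s)=\mathrm E\big[\varphi_1(X_u)\varphi_2(X_s)\,\Xi_{u\vee s}(X)\big],$$

where

$$\Xi_v(x)=\int_v^1k_1\big(c,x_c,I_c(x)\big)\,dc+k_2\big(I_1(x)\big),\qquad I_c(x)=\int_0^ck_0(y,x_y)\,dy .$$

Here $k_0$ is vector-valued. All functions can be taken smooth with bounded derivatives, because $A$ is bounded away from zero. The components of $r$ have this form with $\varphi_1=1$ and $u=0$. So does $\kappa$, on the time interval $[0,t]$.

*The case $H=1/2$.* For $u\le s$, map three unit intervals affinely onto $[0,u]$, $[u,s]$ and $[s,1]$. After this time change, the integrand defining $K$ is a smooth function of $(u,s)$ on the closed triangle, for each fixed path.

For the chain, the transformed intensities are smooth in $(u,s)$. The likelihood ratio with respect to a chain with unit intensities is then smooth. Its derivatives grow at most exponentially in the number of jumps, so that we may differentiate under the expectation.

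For Brownian motion, the transformed covariance is affine in $(u,s)$. We use the formula of Price (1958): if a centered Gaussian process $X^\tau$ has covariance $G_\tau$, then

$$\partial_\tau\,\mathrm E\,\Xi(X^\tau)=\tfrac12\,\mathrm E\iint\partial_\tau G_\tau(y,y')\;\Xi''(X^\tau)(dy,dy').\tag{3.1}$$

For our functionals the second derivative $\Xi''$ is a finite measure, and (3.1) follows from the finite-dimensional formula by Riemann approximation.

In both cases $K$ is smooth on the closed triangle. The same holds for $u\ge s$, which proves regularity.

*The case $H<1/2$.* Fix $u\ne s$, and put

$$\rho_s=\tfrac13\min(|u-s|,s,1-s),\qquad \rho_u=\tfrac13\min(|u-s|,u,1-u).$$

Let $\chi$ be smooth, supported in $[-1,1]$, with $\chi(0)=1$. For small $\tau_1,\tau_2$ the map

$$\mathcal T(y)=y+\tau_1\chi\big((y-u)/\rho_u\big)+\tau_2\chi\big((y-s)/\rho_s\big)$$

is a diffeomorphism of $[0,1]$. We omit the term in $\tau_1$ unless $u$ is near $t$. Substitute $\mathcal T$ in all time integrals defining $K(u+\tau_1,s+\tau_2)$, and apply (3.1) with $G_\tau(y,y')=G(\mathcal Ty,\mathcal Ty')$.

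Each derivative at $\tau=0$ is a finite sum of multiple integrals of bounded functions times factors of two kinds.

- The first kind is a derivative of a Jacobian $\mathcal T'(y)$. Each integration variable carries one Jacobian. It is linear in $\tau$, and its derivative has bounded $L_1$-norm.
- The second kind is a derivative of $G_\tau(y,y')$, where $y$ and $y'$ are among $u$, $s$ and the integration variables. Direct differentiation gives, for $i=1,2$,

$$|\partial_{\tau_2}^iG_\tau(y,y')|\lesssim\big(\rho_s+|y-s|+|y'-s|\big)^{2H-i}.$$

The factors $G_\tau(u,u)$ and $G_\tau(s,s)$ are smooth. A first-order covariance factor that contains an integration variable has bounded integral and supremum $O(\rho_s^{2H-1})$. A second-order one has integral $O(\rho_s^{2H-1})$. Let $K_1$ be the kernel $K$ with $\varphi_1',\varphi_2'$ in place of $\varphi_1,\varphi_2$. Collecting terms, we find

$$\partial_sK=K_1\,\partial_sG+O(1),\qquad \partial_s^2K=K_1\,\partial_s^2G+O\big(|u-s|^{4H-2}+\rho_s^{2H-1}\big).\tag{3.2}$$

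If $\varphi_1=1$, then no factor $G_\tau(u,s)$ occurs, and only the terms $O(1)$ and $O(\rho_s^{2H-1})$ remain. This gives the conditions on $r$ and $\kappa$. It also shows that $j(u)=K_1(u,u)$ has a bounded derivative.

The first equation in (3.2), applied to $K_1$, gives $|K_1(u,s)-j(u)|\lesssim|u-s|^{2H}$. The first half of (2.2) follows, with $\nu=2H$.

For $u$ near $t$, a further derivative in $\tau_1$ multiplies the bound on each remainder term by at most a constant times $\rho_u^{-1}\lesssim|u-s|^{-1}$. In the main terms we use $|\partial_uK_1-j'|\lesssim|u-s|^{2H-1}$. This gives the second half of (2.2). The formula for $J$ is the identity $j(t)=K_1(t,t)$. ∎

## 4 Potentials and Obstacles

For $H<1/2$ and smooth $\varphi$ we have, with a positive constant $c$,

$$\mathcal D\varphi(x)=c\int\frac{2\varphi(x)-\varphi(x+y)-\varphi(x-y)}{|y|^{1+\alpha}}\,dy.\tag{4.1}$$

In particular $|\mathcal D\varphi(x)|\lesssim(1+|x|)^{-1-\alpha}$ for test functions $\varphi$. For every $H\le1/2$ we have $\mathcal DG(\cdot,s)=\delta_s-\delta_{-1}$. The first lemma is a form of the classical maximum principle.

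**Lemma 4.1** *Let $V$ be continuous, with $|V(x)|\lesssim(1+|x|)^{\gamma'}$ for some $\gamma'<2H$. Let $\mathcal O\ne\mathbb R$ be open. If $\mathcal DV\le0$ on $\mathcal O$ and $V\le0$ outside $\mathcal O$, then $V\le0$ everywhere.*

**Proof.** Choose $x_0\notin\mathcal O$ and put $V_\varepsilon=V-\varepsilon|\cdot-x_0|^{2H}$. Then $\mathcal DV_\varepsilon\le0$ on $\mathcal O$, and $V_\varepsilon\to-\infty$ at infinity. Suppose that its maximum is positive. All maximizers then lie in $\mathcal O$.

For $H=1/2$ this contradicts the convexity of $V_\varepsilon$ on the components of $\mathcal O$. For $H<1/2$, a sufficiently fine mollification of $V_\varepsilon$ has its maximum at a point where its image under $\mathcal D$ is nonpositive. By (4.1) this image is strictly positive, again a contradiction. Let $\varepsilon\downarrow0$. ∎

In the next two lemmas $\mu$ is a finite signed measure on $[0,1]$ and $V=G\mu$, which is a bounded function on $\mathbb R$. We shall refer to the condition

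$$|V(x)-V(t)|\le\Omega_\rho(x-t),\qquad x\in\mathbb R.\tag{4.2}$$

Constants do not depend on $\mu$ or $\rho$.

**Lemma 4.2**

*(i) The suprema of $|V|$ over $\mathbb R$ and over $[0,1]$ agree. The functions $G\pi$, for $\pi$ with a bounded density on $[0,1]$, are dense in $C[0,1]$.*

*(ii) For $x,y\ge-1$,*

$$\mathcal IV(x,y)=\int_x^y\mu(s,1]\,ds,\qquad |\mathcal IV(x,y)|\lesssim|y-x|^{1-2H}\|V\| .$$

*In particular $|\mu[0,1]|\lesssim\|V\|$.*

*(iii) Under (4.2), $|\mathcal IV(x,y)|\lesssim|y-x|^{1-2H}\,\Omega_\rho(|x-t|+|y-t|)$.*

**Proof.** Since $V(-1)=0$, the first assertion follows from Lemma 4.1 with $\mathcal O=\mathbb R\setminus([0,1]\cup\{-1\})$. If $\mu$ annihilates all $G\pi$, then $V$ vanishes on $[0,1]$, hence on $\mathbb R$, and so $\mu=0$. This proves density.

For $H=1/2$ the rest is immediate from $G(u,s)=1+u\wedge s$ for $u,s\ge-1$. Let $H<1/2$. Up to a constant, $V=-\frac12|\cdot|^{2H}*\mu'$, where $\mu'=\mu-\mu[0,1]\delta_{-1}$ has mass zero. The Fourier transform of this convolution is the transform of $\mu'$ times $\Gamma(\alpha)\sin(\pi H)|\zeta|^{-\alpha}$, and is integrable. The transform of $|\cdot|^{-2H}$ is $2\Gamma(1-2H)\sin(\pi H)|\zeta|^{2H-1}$. The product of the two multipliers is $2\pi H\tan(\pi H)|\zeta|^{-2}$. By Parseval's formula, $\mathcal IV(x,y)$ therefore has the same value as for $H=1/2$.

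For the bounds, note that the kernel of $\mathcal I$ has integral zero, and substitute $z=x+(y-x)v$. The function $\big||v-1|^{-2H}-|v|^{-2H}\big|(1+|v|)^\gamma$ is integrable, because $\gamma<2H<1$. Finally, $\mu[0,1]=\mathcal IV(-1,0)$. ∎

**Lemma 4.3** *Let $Q$ be the remainder of a regular kernel. Then $G\mu\mapsto Q\mu$ extends to a compact operator on $C[0,1]$. Under (4.2), for small $d=|u-t|$,*

$$|Q\mu(u)-Q\mu(t)|\lesssim d\,\|V\|+\varepsilon(d)\,\Omega_\rho(d),$$

*where $\varepsilon(d)\to0$ as $d\to0$. Furthermore, $|\int r\,d\mu|\lesssim\|V\|$ if $r''$ is integrable.*

**Proof.** For absolutely continuous $q$, Lemma 4.2 gives

$$\int q\,d\mu=q(0)\mu[0,1]+\int_0^1q'(s)\,d_s\,\mathcal IV(0,s).\tag{4.3}$$

The assertion on $r$ follows by another integration by parts. Decreasing $\nu$ if necessary, we may assume that $\gamma+\nu<1$, and that $2H+\nu<1$ if $H<1/2$.

Take $q=Q(u,\cdot)$ and integrate by parts on both sides of $u$. This gives

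$$Q\mu(u)=Q(u,0)\mu[0,1]+\Big[\partial_sQ(u,s)\,\mathcal IV(u,s)\Big]_{s=0}^{1}-\int_0^1\partial_s^2Q(u,s)\,\mathcal IV(u,s)\,ds .$$

If $H<1/2$, then by (2.2) the right side is bounded, uniformly in $u$, by a multiple of $|\mu[0,1]|$ plus the Hölder norm of order $1-2H-\nu/2$ of $\mathcal IV(0,\cdot)$. For $\|V\|\le1$ these functions are bounded in the Hölder norm of order $1-2H$. Compactness follows.

If $H=1/2$, then the same formula holds with $\mathcal IV(0,s)$ in place of $\mathcal IV(u,s)$, because $\partial_sQ$ has no jump. The map $u\mapsto\partial_s^2Q(u,\cdot)$ is continuous into $L_1[0,1]$, and compactness follows from the Arzelà–Ascoli theorem.

For the local bound take $q=Q(u,\cdot)-Q(t,\cdot)$ in (4.3). By (2.2), the values $q(0)$, $q'(0)$ and $q'(1)$ are $O(d)$. For $|s-t|\ge2d$,

$$|q''(s)|\lesssim d\,|s-t|^{2H+\nu-3}+d\,\big(s(1-s)\big)^{\nu-1}.$$

Integrate by parts on $[t+2d,1]$ with primitive $\mathcal IV(t+2d,\cdot)$, and similarly on $[0,t-2d]$. By Lemma 4.2 these ranges contribute at most a multiple of

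$$d\|V\|+d\int_{2d}^1z^{\nu-2}\Omega_\rho(z)\,dz\lesssim d\|V\|+d^\nu\Omega_\rho(d).$$

On $[t-2d,t+2d]$ treat $Q(v,\cdot)$ separately for $v=u$ and $v=t$, with primitive $\mathcal IV(v,\cdot)$. The integral terms are $O(d^\nu\Omega_\rho(d))$. So are the boundary terms if $H<1/2$. If $H=1/2$, first subtract the constant $\partial_sQ(t,t)$ from both derivatives. The boundary terms are then $o(1)\Omega_\rho(d)$, by continuity of $\partial_sQ$. ∎

**Lemma 4.4** *Problem (2.5) has at most one solution. Furthermore, let $V_n$ be continuous with $|V_n(x)|\le K(1+|x|)^\gamma$. Let $Y_n\to Y$ and $\lambda_n\to\lambda$ locally uniformly, where $Y$ is continuous and $\lambda$ is a positive constant. Suppose that, on intervals increasing to $\mathbb R$, we have $V_n\ge Y_n$ and $\mathcal DV_n+\lambda_n$ is a nonnegative measure carried by $\{V_n=Y_n\}$. Then $V_n$ converges locally uniformly to a solution of (2.5), which is locally Hölder of order $2H$.*

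**Proof.** Let $V$ and $V'$ be two solutions. On $\mathcal O=\{V>V'\}$ we have $V>Y$, and hence $\mathcal D(V-V')\le0$. The set $\mathcal O$ is not all of $\mathbb R$. Otherwise $\mathcal DV=-\lambda$ everywhere, and testing against $\varphi(\cdot/a)$ as $a\to\infty$ contradicts the growth bound. Lemma 4.1 gives $V\le V'$, and uniqueness follows by symmetry.

For convergence, test the nonnegative measures $\mathcal DV_n+\lambda_n$ against fixed test functions. This shows that their masses on compacta are bounded. Let $\Gamma_0=-\frac12\chi|\cdot|^{2H}$, where $\chi$ is a smooth cutoff equal to one near zero. Then $\mathcal D\Gamma_0=\delta_0-\varphi$, where $\varphi$ is smooth and $\varphi,\varphi'$ are $O(|x|^{-1-\alpha})$ at infinity. Thus

$$V_n=\Gamma_0*\mathcal DV_n+\varphi*V_n ,$$

and the $V_n$ are uniformly Hölder of order $2H$ on compacta.

Any subsequential limit $V$ satisfies $V\ge Y$, and along the subsequence $\mathcal DV_n+\lambda_n$ converges vaguely to $\mathcal DV+\lambda\ge0$. A compact subset of $\{V>Y\}$ is eventually contained in $\{V_n>Y_n\}$, so that the limit measure vanishes on $\{V>Y\}$. Hence $V$ solves (2.5). By uniqueness the whole sequence converges. ∎

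## 5 Covering Numbers

For covariates of unbounded variation, the usual entropy bound for monotone functions does not transfer to the functions $A_{\theta,\Lambda}$. We use their structure as a convex hull instead.

Consider functions of a single subject of the form

$$f=\varphi\big(C,\Delta,L;\ A_{\theta,\Lambda},\dot A_{\theta,\Lambda},\xi_u^\theta,\xi_u,\xi_t^\theta\big),$$

indexed by $\theta\in\Theta$, $u\in[0,1]$ and measures $\Lambda$ of mass at most $M$. Here $\varphi$ is a given bounded function that is uniformly Lipschitz in the arguments after the semicolon.

**Lemma 5.1** *Assume that $L$ is bounded and (2.3) holds. Let $\mathcal F$ be a class of such functions with $Pf^2\le\sigma^2$, and with $|f|\le\beta$ outside a common event of probability at most $n^{-3}$. Then, for every positive integer $k$ with $k^\alpha\le n$,*

$$\mathrm E\sup_{f\in\mathcal F}|(\mathbb P_n-P)f|\lesssim\log^2n\,\Big(\sigma\sqrt{\frac kn}+\frac{\beta k}n+\frac{k^{-H}}{\sqrt n}\Big).$$

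**Proof.** At a cost $O(n^{-3})$ we may set all $f$ equal to zero on the exceptional event. Divide $[0,1]$ into $k$ equal coarse cells, and each of these into $\lceil n^{1/H}\rceil$ equal fine c. By (2.3) and Bernstein's inequality, outside an event of probability $O(n^{-2})$,

$$\mathbb P_n\omega(I)^2\lesssim k^{-2H}\ \text{ for all coarse cells},\qquad \mathbb P_n\omega(I)\lesssim\frac{\log n}n\ \text{ for all fine cells}.$$

Round $u$ and the mass of $\Lambda$ to the fine grid, and round $\theta$ to a grid of mesh $1/n$. This changes $f$ by $O(\log n/n)$ in $L_1(\mathbb P_n)$.

For fixed $\theta$, the rounded function $A_{\theta,\Lambda}$ is the sum of two terms. The first is a combination of $k+1$ bounded functions with bounded coefficients. The second belongs to the convex hull of polynomially many functions of $L_2(\mathbb P_n)$-norm $O(k^{-H})$. The same is true of $\dot A_{\theta,\Lambda}$. By Maurey's sampling argument (van der Vaart and Wellner, 1996, Section 2.6), the convex hull of $m$ vectors of norm at most $a$ in a Hilbert space is covered by $m^{\lceil a^2/\varepsilon^2\rceil}$ balls of radius $\varepsilon$. For $\varepsilon\ge1/n$, the $L_2(\mathbb P_n)$-entropy of the rounded class is therefore at most a multiple of

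$$\big(k+k^{-2H}\varepsilon^{-2}\big)\log n .$$

Let $\mathcal R$ be the expected supremum of the absolute Rademacher average over $\mathcal F$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give $\mathrm E\sup_{\mathcal F}\mathbb P_nf^2\lesssim\sigma^2+\beta\mathcal R$. Dudley's entropy integral, truncated at $1/n$, then gives

$$\mathcal R\lesssim\sqrt{\frac{k\log n}n}\Big(\sigma^2+\beta\mathcal R+\frac{\log n}n\Big)^{1/2}+\frac{k^{-H}\log^{3/2}n}{\sqrt n}+\frac{\log n}n .$$

Since $k^\alpha\le n$, we have $\sqrt k/n\le k^{-H}/\sqrt n$. Solving for $\mathcal R$ and applying symmetrization once more proves the lemma. ∎
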